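# A short unified proof of the limit theory for response-free cluster subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shan, Wang and Wang (2026) study subsample estimators for longitudinal data when responses are costly. Their main result is that the two-step weighted and unweighted estimators are asymptotically normal, and that the latter is at least as efficient if the working correlation is correct. We derive their limit theorems from one proposition, whose proof needs a moment bound, Lindeberg's inequality and the contraction principle. In fixed dimension we recover the main result for bounded covariates, a regular model, a growing pilot of negligible fraction, and a budget that causes no truncation of the probabilities. For arbitrary probabilities we show that the published normalization is valid exactly when a conditional variance concentrates, and we give a normalization that needs no such condition. We also treat the high-dimensional case, including the lasso rates. There we use the original sparsity and rate assumptions together with added conditions on the link, the penalties and, for the unweighted estimator, the weighted design.

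*Key words and phrases:* Decorrelated score, generalized estimating equations, longitudinal data, measurement constraints, Poisson sampling.

## 1. Introduction

In a longitudinal study each subject supplies a cluster of correlated responses, and regression coefficients are usually estimated by the quasi-score of Liang and Zeger (1986). When covariates are on hand but responses must be paid for, only a few clusters can be measured. Shan, Wang and Wang (2026), henceforth SWW, choose these clusters by Poisson sampling with probabilities learned from a pilot. They analyze a fixed number of covariates (the LD-scenario) and a high-dimensional nuisance parameter (the HD-scenario). We take their Theorems 3 and 4, on the two-step estimators, as the main result, and we treat their other six theorems as well.

### 1.1 Related work

The closest earlier results concern single responses. Zhang, Ning and Ruppert (2021) and Wang, Wang and Xiong (2024) obtained unconditional limits for the weighted and unweighted estimators by martingale central limit theorems. They sample with replacement and allow unbounded covariates, so the present argument does not supersede theirs. Wang, Zou and Wang (2022) gave conditional and unconditional limits for Poisson sampling, and they and Yu et al. (2022) derived thresholded optimal probabilities. Shao, Wang and Lian (2025) and Gao, Wang and Shao (2025) combined subsampling with the decorrelated score (DS) of Ning and Liu (2017).

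Our tools are not new. That sampling on covariates preserves a regression model and can favor unweighted estimation is classical (Wooldridge, 1999). Contraction proofs for estimating equations appear in Jacod and Sørensen (2018), and conditioning on an auxiliary sample in Chernozhukov et al. (2018). The lasso argument follows Bühlmann and van de Geer (2011, Chapter 6), and the efficiency comparison is the matrix Cauchy–Schwarz inequality (Tripathi, 1999).

We were unable to examine the proofs in the supplement of SWW, so our claim of simplicity rests on comparison with the approaches above. No lemma or theorem of SWW is used.

### 1.2 Our contributions

The observation behind the proof is that sampling weights need never be bounded on their own. Only the product of a weight and a covariate matrix matters, and it obeys the same two bounds for every estimator considered. Given the covariates and the pilot, one inequality then controls the score, its derivative and its third moments.

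1. Proposition 1 gives existence, rate and limit law together. It needs no martingale theorem, no preliminary consistency proof and no separation of sampling error from full-data error.
2. In the LD-scenario, Theorems 3 and 4 recover the main result under the conditions summarized in the abstract, without a lower bound on the optimal probabilities. Remark 2 shows that the budget must be restricted.
3. Theorem 1 of SWW is false without a further hypothesis. We identify the necessary and sufficient one.
4. In the HD-scenario, the same proposition applies once three pilot rates are known, and one lemma gives all three. These theorems require the additional conditions listed in Remark 3. We do not prove them from the printed assumptions alone.

### 1.3 Organization

Sections 2 and 3 state the results for the two scenarios, with the theorem numbers of SWW. Section 4 concludes. All proofs are in the Supplementary Material following the references. The main result needs only Sections S1 and S2.

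## 2. Response-free cluster subsampling under the LD-scenario

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. Here $Y_i\in\mathbb R^m$ with $m$ fixed, and $X_i\in\mathbb R^{m\times p}$ has rows $x_{ij}^T$. Let $\psi$ be the convex cumulant function of the generalized linear model. For $\eta\in\mathbb R^m$, apply $\dot\psi$ entrywise and put $a(\eta)=\mathrm{diag}\{\ddot\psi(\eta_j)^{1/2}\}$. With $\eta_i^0=X_i\beta_0$, $\mu_i=\dot\psi(\eta_i^0)$, $a_i=a(\eta_i^0)$ and $\varepsilon_i=Y_i-\mu_i$, the model is
$$E(\varepsilon_i\mid X_i)=0,\qquad \mathrm{Cov}(\varepsilon_i\mid X_i)=a_i\Pi_0a_i,$$
where $\Pi_0$ is a fixed positive-definite correlation matrix. For a working correlation $R$, define
$$f(\eta,Q;y)=a(\eta)Q\,a(\eta)^{-1}\{y-\dot\psi(\eta)\},\quad M_i=a_iR^{-1}a_i,\quad N_i=a_iR^{-1}\Pi_0R^{-1}a_i .$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, $c$ and $C$ for positive constants, and "w.h.p." for "with probability tending to one". We set $0/0=0$ and drop the index $i$ for a generic cluster. The expected subsample size satisfies $r\le n$ and $r\to\infty$. An estimator means a consistent root of its equation. We prove that one exists and that any two agree w.h.p.

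### 2.1 The weighted estimator

Let $\pi_i\in(0,1]$ be functions of $X_1,\dots,X_n$ with sum $r$. Given the data, draw independent $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$. The estimator $\hat\beta_w$ solves
$$\sum_i\delta_i\pi_i^{-1}X_i^Tf(X_i\beta,\tilde R^{-1};Y_i)=0. \tag{2.1}$$
Assumptions labeled A follow SWW, and those labeled B are made explicit here.

- **(A.1)** $|x_{ij}|\le C$ and $E|Y|^6\le C$.
- **(A.2)** The estimate $\tilde R$ converges in probability to a fixed positive-definite $R$.
- **(A.3)** $\max_i(n\pi_i)^{-1}=O_P(r^{-1})$.
- **(B.1)** The functions $\ddot\psi$, $1/\ddot\psi$, $\psi^{(3)}$ and $\psi^{(4)}$ are bounded on a fixed-width neighborhood of the range of $\beta_0^Tx_{ij}$.

In fixed dimension, (B.1) follows from (A.1) whenever $\psi$ is finite on $\mathbb R$, as in linear, logistic and Poisson regression. Put
$$\Phi=E(X^TMX),\qquad \hat\Xi_\pi=n^{-2}\sum_{i=1}^n\pi_i^{-1}X_i^TN_iX_i,\qquad \Xi_\pi=E\hat\Xi_\pi .$$

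**Theorem 1.** *Assume (A.1)–(A.3) and (B.1), and let $\Phi$ be positive-definite. Then $\hat\beta_w-\beta_0=O_P(r^{-1/2})$ and*
$$(\Phi^{-1}\hat\Xi_\pi\Phi^{-1})^{-1/2}(\hat\beta_w-\beta_0)\xrightarrow{d}N(0,I_p).$$
*If $\Xi_\pi$ is finite, the same limit holds with $\Xi_\pi$ in place of $\hat\Xi_\pi$ if and only if $\Xi_\pi^{-1/2}\hat\Xi_\pi\Xi_\pi^{-1/2}\to I_p$ in probability.*

**Remark 1.** SWW state the version with $\Xi_\pi$ without the last condition. That condition holds if $\pi_i\propto g(X_i)$ for a fixed $g$ bounded away from zero and infinity, but it can fail. Take $m=p=1$, a Gaussian linear model with $x_i$ uniform on $\{-1,1\}$, $n$ even and $r\le n/2$. If $x_1=1$, sample uniformly. Otherwise give half the units probability $r/(2n)$ and the rest $3r/(2n)$. All assumptions hold, yet $r\hat\Xi_\pi$ equals $1$ or $4/3$ with equal probability.

### 2.2 Optimal probabilities and the two-step estimator

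For a fixed nonsingular $D$, put $h_i=|D\Phi^{-1}X_i^Ta_iR^{-1}\Pi_0^{1/2}|$ and $\ell=Eh$. Let $h_{(1)}\le\dots\le h_{(n)}$ be the ordered values.

**Theorem 2.** *Let $\Phi$ and $R$ be positive-definite, and suppose more than $r$ of the $h_i$ are positive. Let $k$ be the least integer in $[0,r)$ such that*
$$h_{(n-k)}<L:=(r-k)^{-1}\sum_{i\le n-k}h_{(i)}.$$
*Among probabilities in $[0,1]$ with sum $r$, the quantity $\mathrm{tr}(D\Phi^{-1}\hat\Xi_\pi\Phi^{-1}D^T)$ is minimized by*
$$\pi_i^D=\frac{r(h_i\wedge L)}{\sum_j(h_j\wedge L)}=\frac{h_i}{L}\wedge1 .$$
*Since this holds for each realization of the covariates, it also minimizes the expected trace.*

The factor $r$ is missing from the printed formula of SWW. If at most $r$ of the $h_i$ are positive, one takes all those clusters.

The two-step algorithm first draws a uniform Poisson pilot $\mathcal I_p$ of expected size $r_p$. Write $\mathbb P_p=r_p^{-1}\sum_{i\in\mathcal I_p}$. The pilot estimates are as follows.

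- $\tilde\beta$ solves $\mathbb P_pX^T\{Y-\dot\psi(X\beta)\}=0$.
- $\tilde\Pi=\mathbb P_p[a(X\tilde\beta)^{-1}\{Y-\dot\psi(X\tilde\beta)\}]^{\otimes2}$, divided by its mean diagonal entry in linear regression.
- $\tilde R=\mathcal R(\tilde\Pi)$, where $\mathcal R$ is the smooth map giving the independence, compound-symmetry or autoregressive moment estimate. Thus $R=\mathcal R(\Pi_0)$.
- $\tilde M_i$, $\tilde\Phi=\mathbb P_pX^T\tilde MX$ and $\tilde h_i$ are obtained by substitution.

With $\bar h=n^{-1}\sum_{i=1}^n\tilde h_i$, the second step samples the clusters outside the pilot with probabilities
$$\pi_i=\{r\tilde h_i/(n\bar h)\}\wedge1. \tag{2.2}$$
Let $\hat\beta_w^D$ solve (2.1) on this sample. We assume the following, whose last part is automatic when $r=o(n)$.

- **(B.2)** $r_p\to\infty$, $r_p=o(n)$ and $\limsup\,(r/n)\,\mathrm{ess\,sup}\,h/\ell<1$.

**Theorem 3.** *Assume (A.1), (A.2), (B.1) and (B.2), and let $\Phi$ be positive-definite. With $\Xi=E(X^TNX/h)$, we have $\hat\beta_w^D-\beta_0=O_P(r^{-1/2})$ and*
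$$(\ell\,\Phi^{-1}\Xi\Phi^{-1})^{-1/2}\sqrt r(\hat\beta_w^D-\beta_0)\xrightarrow{d}N(0,I_p).$$

### 2.3 The unweighted estimator

Let $\hat\beta_{uw}^D$ solve (2.1) on the same sample with the factors $\pi_i^{-1}$ deleted. Put $\Gamma=E(hX^TMX)$ and $\Delta=E(hX^TNX)$.

**Theorem 4.** *Under the assumptions of Theorem 3, $\hat\beta_{uw}^D-\beta_0=O_P(r^{-1/2})$ and*
$$(\ell\,\Gamma^{-1}\Delta\Gamma^{-1})^{-1/2}\sqrt r(\hat\beta_{uw}^D-\beta_0)\xrightarrow{d}N(0,I_p).$$
*If $R=\Pi_0$, then $\Gamma^{-1}\Delta\Gamma^{-1}\preceq\Phi^{-1}\Xi\Phi^{-1}$ in the Loewner order.*

**Remark 2.** Condition (B.2) quantifies the premise of SWW that few responses are measured. Some such restriction is necessary. Take a Gaussian linear model with $m=p=1$, $x_i$ uniform on $\{1,3\}$ and $r=n$. The formulas in Theorems 3 and 4 give variances $4/25$ and $1/7$. Both lie below the full-data Gauss–Markov bound $1/5$.

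## 3. Response-free cluster subsampling under the HD-scenario

Split $X=(Z,U)$ and $\beta_0=(\theta_0^T,\gamma_0^T)^T$, where $\theta_0$ has fixed dimension $d$ and $p\to\infty$. Constants are uniform in $n$, and "positive-definite" now means that eigenvalues are bounded away from zero. For a vector or matrix, $\|v\|_1$ is the sum of the Euclidean norms of its rows.

### 3.1 The weighted DS estimator

Define $W_0$ by $E\{U^TM(Z-UW_0)\}=0$, and put $T=Z-UW_0$ and $\Lambda=E(T^TMT)$. The pilot estimates are now
$$\tilde\beta\in\arg\min_\beta\ m^{-1}\mathbb P_p\sum_j\{\psi(x_j^T\beta)-y_jx_j^T\beta\}+\lambda_1\|\beta\|_1,$$
$$\tilde W\in\arg\min_\omega\ \mathbb P_p|\tilde M^{1/2}(Z-U\omega)|^2+\lambda_2\|\omega\|_1,$$
with $\tilde\Pi$, $\tilde R$ and $\tilde M$ formed as before. Write $\tilde\beta=(\tilde\theta^T,\tilde\gamma^T)^T$ and $\tilde T=Z-U\tilde W$. Given probabilities $\pi_i$ as in Section 2.1, $\hat\theta_w$ solves
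$$\sum_{i\notin\mathcal I_p}\delta_i\pi_i^{-1}\tilde T_i^Tf(Z_i\theta+U_i\tilde\gamma,\tilde R^{-1};Y_i)=0. \tag{3.1}$$
Let $\nu=(\log p/r_p)^{1/2}$ and $s\ge1$.

- **(A.4)** The entries of $X$ are bounded, and those of $\varepsilon$ have bounded sub-exponential norms.
- **(A.5)** $\beta_0$ and $W_0$ have at most $s$ nonzero rows, and $|UW_0|\le C$.
- **(A.6)** $E|Xv|^2\ge c|v|^2$ for each vector $v$ with $\|v_{P^c}\|_1\le8d\|v_P\|_1$ for some index set $P$ of size at most $s$.
- **(A.7)** $s\nu\to0$ and $\sqrt r\,s\nu^2\to0$. Each penalty lies in $[C_0\nu,C\nu]$, where $C_0$ is a sufficiently large constant.

Put $\hat\Upsilon_\pi=n^{-2}\sum_{i=1}^n\pi_i^{-1}T_i^TN_iT_i$.

**Theorem 5.** *Assume (A.2)–(A.7), (B.1) and $r_p=o(n)$, and let $\Lambda$ be positive-definite. Then all conclusions of Theorem 1 hold with $(\hat\theta_w-\theta_0,\Lambda,\hat\Upsilon_\pi,I_d)$ in place of $(\hat\beta_w-\beta_0,\Phi,\hat\Xi_\pi,I_p)$.*

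### 3.2 Optimal DS probabilities and the two-step estimator

In this section $h_i=|D\Lambda^{-1}T_i^Ta_iR^{-1}\Pi_0^{1/2}|$ and $\ell=Eh$. The estimate $\tilde h_i$ uses $\tilde T_i$ and $\tilde\Lambda=\mathbb P_p\tilde T^T\tilde M\tilde T$. Let $\hat\theta_w^D$ solve (3.1) with the probabilities (2.2).

**Theorem 6.** *Theorem 2 holds with $(\Lambda,\hat\Upsilon_\pi)$ in place of $(\Phi,\hat\Xi_\pi)$ and the present $h_i$.*

**Theorem 7.** *Assume (A.2), (A.4)–(A.7), (B.1) and (B.2), and let $\Lambda$ be positive-definite. With $\Upsilon=E(T^TNT/h)$, we have $\hat\theta_w^D-\theta_0=O_P(r^{-1/2})$ and*
$$(\ell\,\Lambda^{-1}\Upsilon\Lambda^{-1})^{-1/2}\sqrt r(\hat\theta_w^D-\theta_0)\xrightarrow{d}N(0,I_d).$$

### 3.3 The unweighted DS estimator

Define $W^D$ by $E\{hU^TM(Z-UW^D)\}=0$, and put $T^D=Z-UW^D$. Let $\tilde W^D$ minimize $\mathbb P_p\tilde h|\tilde M^{1/2}(Z-U\omega)|^2+\lambda_3\|\omega\|_1$. The estimator $\hat\theta_{uw}^D$ solves (3.1) on the two-step sample with $\pi_i^{-1}\tilde T_i$ replaced by $\tilde T_i^D=Z_i-U_i\tilde W^D$. Put $\Psi=E\{h(T^D)^TMT^D\}$ and $\Omega=E\{h(T^D)^TNT^D\}$.

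- **(A.9)** $W^D$ has at most $s$ nonzero rows, and $|UW^D|\le C$.
- **(B.3)** $E(h|Uv|^2)\ge cE|Uv|^2$ for all $v$.

**Theorem 8.** *Add (A.9) and (B.3) to the assumptions of Theorem 7, and let $\Psi$ be positive-definite. Then $\hat\theta_{uw}^D-\theta_0=O_P(r^{-1/2})$ and*
$$(\ell\,\Psi^{-1}\Omega\Psi^{-1})^{-1/2}\sqrt r(\hat\theta_{uw}^D-\theta_0)\xrightarrow{d}N(0,I_d).$$
*If $R=\Pi_0$, then $\Psi^{-1}\Omega\Psi^{-1}\preceq\Lambda^{-1}\Upsilon\Lambda^{-1}$.*

**Remark 3.** Our (A.3) is their (A.8), and our rate conditions follow from their (A.7) and (A.10), both of which we use in Theorem 8. Our (A.6) follows by taking expectations in their sample version, whose cone constant is unspecified. Besides (B.2), we add the following.

- Condition (B.1), which is no longer automatic. It holds in linear regression, and in logistic and Poisson regression with a bounded linear predictor.
- A lower bound on the penalties, since the printed condition permits zero. Fu and Jiang (2025) likewise assume penalties of exact order $\nu$ and a bounded predictor.
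- Condition (B.3), for Theorem 8 only. It holds if $h\ge c$, or if $E(hU^TU)\succeq cI$ and $E(U^TU)\preceq CI$.
- Exclusion of the pilot from the second draw in Theorem 5, as SWW prescribe in their two-step algorithms.

## 4. Concluding remarks

Given the covariates and the pilot, a response-free Poisson subsample has independent terms whose mean and covariance are known from the model. Weighting and decorrelation change only the matrix that multiplies each residual, which is why one argument serves all six limit theorems. We have treated balanced clusters and a correctly specified mean. Whether (B.3) can be removed from Theorem 8 is left open.

# Supplementary Material

## S1. A limit theorem given the covariates

Let $\mathcal G$ be generated by all covariates and, if there is a pilot, by its indices and responses. Unless limits are shown, sums run over $i\notin\mathcal I_p$. Given $\mathcal G$, these $\delta_i$ and $Y_i$ are all independent, and $Y_i$ has its conditional law given $X_i$.

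Let $B_i,Z_i\in\mathbb R^{m\times d}$ and $\eta_i\in\mathbb R^m$ be $\mathcal G$-measurable, with $|Z_i|\le C$. Write $Q=R^{-1}$ and $\tilde Q=\tilde R^{-1}$, where $\tilde Q$ need not be $\mathcal G$-measurable. Define
$$S(t)=\sum\delta_iB_i^Tf(\eta_i+Z_it,\tilde Q;Y_i),\qquad b_n=\sum\pi_iB_i^Tf(\eta_i,\tilde Q;\mu_i),$$
$$H_n=\sum\pi_iB_i^TM_iZ_i,\qquad V_n=r\sum\pi_iB_i^TN_iB_i,\qquad \Sigma_n=H_n^{-1}V_nH_n^{-T}.$$

**Proposition 1.** *Assume (A.2), (B.1), $E|\varepsilon|^3\le C$, and*

*(a) $\sum\pi_i\le r$, $\ \max|B_i|=O_P(r^{-1})$, $\ \max\pi_i|B_i|=O_P(n^{-1})$;*

*(b) $\max|\eta_i-\eta_i^0|=o_P(1)$, $\ H_n^{-1}=O_P(1)$, $\ b_n=o_P(r^{-1/2})$.*

*Then w.h.p. $S$ has a root $\hat t=O_P(r^{-1/2})$, and any sequence of roots tending to zero in probability equals $\hat t$ w.h.p. Moreover, $\Sigma_n\succeq cI$ w.h.p., and for all $\mathcal G$-measurable $u_n=O_P(1)$,*
$$E\exp(\mathrm i\sqrt r\,u_n^T\hat t)-E\exp(-u_n^T\Sigma_nu_n/2)\to0. \tag{S.1}$$
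*In particular, $(\Sigma_n')^{-1/2}\sqrt r\,\hat t\xrightarrow{d}N(0,I_d)$ for any symmetric $\mathcal G$-measurable $\Sigma_n'=\Sigma_n+o_P(1)$.*

**Proof.** Markov's inequality gives $\sum E\{(1+|\varepsilon_i|)^3\mid X_i\}=O_P(n)$. Hence, by (a),
$$\sum E\{\delta_i|B_i|^k(1+|\varepsilon_i|)^k\mid\mathcal G\}=O_P(r^{1-k}),\qquad k=1,2,3. \tag{S.2}$$
Suppose $\varphi_i$ is determined by $(\mathcal G,Y_i)$ and $|\varphi_i|\le\kappa_n(1+|\varepsilon_i|)$, with $\kappa_n$ $\mathcal G$-measurable. The case $k=2$ and the conditional Chebyshev inequality give
$$\sum\delta_iB_i^T\varphi_i-\sum\pi_iB_i^TE(\varphi_i\mid\mathcal G)=O_P(\kappa_nr^{-1/2}). \tag{S.3}$$
By (B.1), $f(\cdot,\cdot\,;Y_i)$ and its first two derivatives are bounded by $C(1+|\varepsilon_i|)$ for $\eta$ near $\eta_i^0$ and bounded matrix argument. Also, $f$ is affine in $y$ and linear in its matrix argument.

*The score.* Fix a matrix $Q'$. Apply (S.3) to $f(\eta_i,Q';Y_i)$, and then to $f(\eta_i,Q';Y_i)-f(\eta_i^0,Q';Y_i)$. The centered sum is $O_P(r^{-1/2})$, and it changes by $o_P(r^{-1/2})$ when $\eta_i$ is replaced by $\eta_i^0$. It is linear in the $m^2$ entries of $Q'$, so replacing $\tilde Q$ by $Q$ also costs $o_P(r^{-1/2})$. Since $b_n=o_P(r^{-1/2})$,
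$$S(0)=\sum\delta_iB_i^Ta_iQa_i^{-1}\varepsilon_i+o_P(r^{-1/2})=O_P(r^{-1/2}). \tag{S.4}$$

*The root.* Let $\rho_n\to0$ with $\sqrt r\rho_n\to\infty$. By (S.2) with $k=1$, uniformly on $|t|\le\rho_n$,
$$\nabla S(t)=\sum\delta_iB_i^T\partial_\eta f(\eta_i^0,Q;Y_i)Z_i+o_P(1)=-H_n+o_P(1).$$
The second equality uses (S.3) and $\partial_\eta f(\eta_i^0,Q;\mu_i)=-M_i$. Thus $t\mapsto t+H_n^{-1}S(t)$ has Lipschitz constant $o_P(1)$ on this ball and sends $0$ to a point of size $O_P(r^{-1/2})$. It is therefore w.h.p. a contraction of the ball into itself. Its unique fixed point satisfies $|\hat t-H_n^{-1}S(0)|\le o_P(1)|\hat t|$, so
$$\hat t=H_n^{-1}S(0)+o_P(r^{-1/2}). \tag{S.5}$$
Any consistent sequence of roots lies w.h.p. in such a ball, which proves uniqueness.

*The limit.* We use Lindeberg's (1922) inequality: for independent centered real $\xi_i$ with total variance $\sigma^2$,
$$\Big|E\exp\Big(\mathrm i\sum\xi_i\Big)-\exp(-\sigma^2/2)\Big|\le C\sum E|\xi_i|^3 .$$
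Apply it given $\mathcal G$ to $\xi_i=\sqrt r\,\delta_iu_n^TH_n^{-1}B_i^Ta_iQa_i^{-1}\varepsilon_i$. Here $\sigma^2=u_n^T\Sigma_nu_n$, and the right side is $O_P(r^{-1/2})$ by (S.2) with $k=3$. Now (S.4), (S.5) and bounded convergence give (S.1).

Finally, $N_i\succeq cI$ and $\sum\pi_i\le r$, so Cauchy–Schwarz gives
$$|H_n^Tu|\le C\sum\pi_i|B_iu|\le C(u^TV_nu)^{1/2}.$$
This says that $\Sigma_n\succeq cI$. The last assertion is (S.1) with $u_n=(\Sigma_n')^{-1/2}u$. ∎

## S2. Proofs of Theorems 1–4

Take $t=\beta-\beta_0$, $Z_i=X_i$ and $\eta_i=\eta_i^0$. Then $b_n=0$.

**Proof of Theorem 1.** Take $B_i=X_i/(n\pi_i)$. Condition (a) follows from (A.1) and (A.3). We have $H_n=n^{-1}\sum X_i^TM_iX_i\to\Phi$ in probability and $V_n=r\hat\Xi_\pi=O_P(1)$. Proposition 1 gives the first assertion.

Put $\Sigma=\Phi^{-1}\Xi_\pi\Phi^{-1}$ and $F_n=\Sigma^{-1/2}\Phi^{-1}\hat\Xi_\pi\Phi^{-1}\Sigma^{-1/2}$. Since $r\hat\Xi_\pi\succeq cI$ w.h.p., the matrices $(r\Sigma)^{-1}$ are bounded. By (S.1), the characteristic function of $\Sigma^{-1/2}\hat t$ at $u$ is $E\zeta_n+o(1)$, where $\zeta_n=\exp(-u^TF_nu/2)$. Thus $F_n\to I$ in probability implies the standard normal limit.

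Conversely, that limit, evaluated at $u$ and $\sqrt2u$, gives $E\zeta_n\to e^{-|u|^2/2}$ and $E\zeta_n^2\to e^{-|u|^2}$. Hence $u^TF_nu\to|u|^2$ in probability for every $u$, so $F_n\to I$. The matrix $F_n$ has the same eigenvalues as $\Xi_\pi^{-1/2}\hat\Xi_\pi\Xi_\pi^{-1/2}$. ∎

**Proof of Theorem 2.** The integer $\lceil r\rceil-1$ satisfies the defining inequality, so $k$ exists. If $k\ge1$, failure of that inequality at $k-1$ rearranges to $h_{(n-k+1)}\ge L$. Hence $\sum_i(h_i\wedge L)=(r-k)L+kL=rL$, and the $\pi_i^D$ sum to $r$.

The criterion equals $n^{-2}\sum_ih_i^2/\pi_i$. For each $i$, the value $\pi_i^D$ minimizes $h_i^2/\pi+L^2\pi$ on $[0,1]$. Sum over $i$ and cancel $L^2r$. ∎

**Proof of Theorems 3 and 4.** Theorem 1, with uniform probabilities and $R=I$, gives a consistent isolated root of the pilot equation. By concavity of the log-likelihood it is the only root. The summands defining $\tilde\Pi$ and $\tilde\Phi$ are locally Lipschitz in $(\beta,R)$, with constant $C(1+|\varepsilon|)^2$. By the law of large numbers, $\tilde\Pi$, $\tilde R$ and $\tilde\Phi$ are therefore consistent.

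Both $h_i$ and $\tilde h_i$ are norms of $X_i^T$ multiplied on each side by well-conditioned matrices. Consequently, w.h.p.,
$$c|X_i|\le h_i,\tilde h_i\le C|X_i|\ \text{ for all } i,\qquad \max_i|\tilde h_i-h_i|=o_P(1). \tag{S.6}$$
In particular, $\Gamma$ is positive-definite and $\bar h\to\ell>0$. By (B.2), w.h.p. no probability in (2.2) is truncated.

Multiplying an equation by a scalar does not change its roots. We may thus take $B_i=\bar hw_iX_i/r$, with $w_i=1/\tilde h_i$ for the weighted estimator and $w_i=1$ for the unweighted one. By (S.6), condition (a) holds in both cases, and
$$H_n=\frac1n\sum w_i\tilde h_iX_i^TM_iX_i,\qquad V_n=\frac{\bar h}n\sum w_i^2\tilde h_iX_i^TN_iX_i .$$
The summands are bounded. Replacing $\tilde h_i$ by $h_i$ changes them uniformly by $o_P(1)$, because $|X_i|^2|1/\tilde h_i-1/h_i|\le C|\tilde h_i-h_i|$. Restoring the pilot terms costs $O_P(r_p/n)$. So $(H_n,V_n)$ converges to $(\Phi,\ell\Xi)$ or $(\Gamma,\ell\Delta)$, respectively, and Proposition 1 gives both limits.

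If $R=\Pi_0$, then $N=M$ and $\Delta=\Gamma$. Put
$$G=M^{1/2}\big(h^{-1/2}X\Phi^{-1}-h^{1/2}X\Gamma^{-1}\big).$$
Expanding the square gives $0\preceq E(G^TG)=\Phi^{-1}\Xi\Phi^{-1}-\Gamma^{-1}$. ∎

## S3. Proofs of Theorems 5–8

Let $\tau=\sqrt s\,\nu$, so that $\tau\to0$ and $\tau^2=o(r^{-1/2})$. Write $E_X$ for expectation over a new cluster with the pilot fixed. Call a pilot-dependent function $\varphi(X)$ *small* if
$$\sup_X|\varphi|=o_P(1),\qquad E_X|\varphi|^2+\mathbb P_p|\varphi|^2=O_P(\tau^2),$$
the supremum being over the support of $X$. Constants of order $O_P(\tau)$ are small, as is any function dominated by a constant times a finite sum of absolute values of small ones.

We use Bernstein's inequality (Vershynin, 2018, Section 2.8): an average of $k$ independent centered variables with bounded sub-exponential norms exceeds $x$ in absolute value with probability at most $2\exp\{-ck(x^2\wedge x)\}$. Condition on the pilot indices, use $|\mathcal I_p|/r_p=1+O_P(r_p^{-1/2})$, and take a union bound. For any $O(p^2)$ fixed functions with bounded sub-exponential norms, we get w.h.p.
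$$\max|(\mathbb P_p-E)\varphi|\le C\nu. \tag{S.7}$$
In particular, for a fixed bounded weight $g$, w.h.p.
$$|(\mathbb P_p-E)\,g|Xv|^2|\le C\nu\|v\|_1^2\quad\text{for all }v. \tag{S.8}$$
Write $q(v)=E|Xv|^2$. Matrices multiplying $U$ are padded with $d$ zero rows.

**Lemma 1.** *Assume (A.4), (A.6) and $s\nu\to0$. Let $\mathcal L$ be a random convex function of a matrix with at most $d$ columns, and let $\omega_0$ have at most $s$ nonzero rows. Suppose that, for a constant $\rho\in(0,1]$ and some $\xi=O_P(\tau^2)$, w.h.p.*
$$\mathcal L(\omega_0+v)-\mathcal L(\omega_0)\ge cq(v)-C_1\nu\|v\|_1-\xi\quad\text{whenever }\|v\|_1\le\rho. \tag{S.9}$$
*If $2C_1\nu\le\lambda\le C\nu$, then w.h.p. $\mathcal L+\lambda\|\cdot\|_1$ has a minimizer, and $X(\tilde\omega-\omega_0)$ is small for every minimizer $\tilde\omega$.*

**Proof.** Let $P$ be the row support of $\omega_0$. Each column of $v$ either lies in the cone of (A.6), or has $\ell_1$ norm on $P$ at most $\|v\|_1/(8d)$. Summing over columns gives
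$$\|v_P\|_1\le C\sqrt{s\,q(v)}+\|v\|_1/8 .$$
Suppose $\|v\|_1\le\rho$ and the penalized objective at $\omega_0+v$ is no larger than at $\omega_0$. Then (S.9) gives
$$cq(v)+\tfrac\lambda2\|v\|_1\le2\lambda\|v_P\|_1+\xi\le C\lambda\sqrt{s\,q(v)}+\tfrac\lambda4\|v\|_1+\xi .$$
Hence $q(v)=O_P(\tau^2)$ and $\|v\|_1=O_P(s\nu)=o_P(1)$, uniformly in such $v$. So w.h.p. no such $v$ has $\|v\|_1=\rho$. By convexity, minimizers exist and all lie inside the ball. Finally, $\sup_X|Xv|\le C\|v\|_1$, and (S.8) gives $\mathbb P_p|Xv|^2=O_P(\tau^2)$. ∎

To treat both projections together, let $(g,\tilde g,W_g,T_g,\tilde T_g)$ denote either $(1,1,W_0,T,\tilde T)$ or $(h,\tilde h,W^D,T^D,\tilde T^D)$. In both cases
$$E(gU^TMT_g)=0. \tag{S.10}$$

**Lemma 2.** *Assume (A.2), (A.4)–(A.7) and (B.1), and let $\Lambda$ be positive-definite. Then $e:=U(\tilde\gamma-\gamma_0)$, $\tilde R-R$, $\tilde T-T$ and $\tilde h-h$ are small, and w.h.p. $c|\tilde T|\le\tilde h\le C|\tilde T|$. Under (A.9) and (B.3), $\tilde T^D-T^D$ is also small.*

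**Proof.** For the loss defining $\tilde\beta$ and sufficiently small $\rho$, (B.1) bounds the left side of (S.9) below by
$$c\,\mathbb P_p|Xv|^2-m^{-1}\mathbb P_p\varepsilon^TXv .$$
So (S.7) and (S.8) give (S.9), and $Xv$ is small for $v=\tilde\beta-\beta_0$. Write $Xv=Tv_\theta+U(W_0v_\theta+v_\gamma)$. By (S.10), $v_\theta^T\Lambda v_\theta\le Cq(v)$. Thus $v_\theta=O_P(\tau)$, and $e=Xv-Zv_\theta$ is small.

Replacing $\tilde\beta$ by $\beta_0$ changes the pilot residual moment matrix by at most $C\,\mathbb P_p(1+|\varepsilon|)^2|Xv|$. This is $O_P(\tau)$ by Cauchy–Schwarz. At $\beta_0$ that matrix is $\Pi_0+O_P(r_p^{-1/2})$. Therefore $\tilde\Pi-\Pi_0$, $\tilde R-R$ and $\tilde M-M$ are small.

Next suppose $\tilde g-g$ is small, which is trivial for $g=1$. Then $F=\tilde g\tilde M-gM$ is small. For the quadratic loss that estimates $W_g$, the left side of (S.9) is
$$\mathbb P_p\,\mathrm{tr}\{(Uv)^T(gM+F)Uv\}-2\,\mathbb P_p\,\mathrm{tr}\{(Uv)^T(gM+F)T_g\}.$$
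By (S.7), (S.10) and Cauchy–Schwarz, this is w.h.p. at least
$$c\,\mathbb P_pg|Uv|^2-o_P(1)\,\mathbb P_p|Uv|^2-C\nu\|v\|_1-O_P(\tau)(\mathbb P_p|Uv|^2)^{1/2}.$$
For $\|v\|_1\le1$, (S.8), with (B.3) when $g=h$, gives
$$\mathbb P_pg|Uv|^2\ge cq(v)-C\nu\|v\|_1,\qquad \mathbb P_p|Uv|^2\le q(v)+C\nu\|v\|_1 .$$
Bounding the last product by a small multiple of $\mathbb P_p|Uv|^2$ plus $O_P(\tau^2)$ yields (S.9). Hence $\tilde T_g-T_g$ is small.

Apply this first with $g=1$. Then $\tilde T^T\tilde M\tilde T-T^TMT$ is small, so $\tilde\Lambda-\Lambda=O_P(\tau)$. The formula for $h$ is Lipschitz in $(\Lambda,T,a,R,\Pi_0)$ near their true values, so $\tilde h-h$ is small. The matrices multiplying $\tilde T^T$ in $\tilde h$ are well conditioned w.h.p., which gives the two-sided bound. Now apply the preceding paragraph with $g=h$. ∎

**Proof of Theorems 5, 7 and 8.** Take $t=\theta-\theta_0$ and $\eta_i=\eta_i^0+e(X_i)$. Use $B_i=\tilde T_i/(n\pi_i)$ for the weighted estimators and $B_i=\bar h\tilde T_i^D/r$ for the unweighted one. Since $T$ is bounded, $\ell\ge cE|T|\ge c\,\mathrm{tr}\Lambda$ is bounded away from zero. Also $\bar h=\ell+o_P(1)$, so under (B.2) there is w.h.p. no truncation. Condition (a) follows from Lemma 2, together with (A.3) for Theorem 5. In all three cases,
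$$\pi_iB_i=\tilde g_i\tilde T_{g,i}/n .$$

*The bias.* We have $b_n=n^{-1}\sum b(X_i)$, where Taylor's formula gives
$$b(X)=\tilde g\tilde T_g^Tf(\eta^0+e,\tilde Q;\mu)=-gT_g^TMe+O(\zeta|e|),$$
and $\zeta=|\tilde g-g|+|\tilde T_g-T_g|+|\tilde Q-Q|+|e|$ is small. The first term has $E_X$-mean zero by (S.10), so $E_Xb=O_P(\tau^2)$ by Cauchy–Schwarz. Given the pilot alone, the $b(X_i)$ are i.i.d. and uniformly $o_P(1)$. Therefore
$$b_n=O_P(\tau^2)+o_P(n^{-1/2})=o_P(r^{-1/2}).$$

*The matrices.* Lemma 2, Chebyshev's inequality and (S.10) give
$$H_n=E(gT_g^TMZ)+o_P(1)=E(gT_g^TMT_g)+o_P(1).$$
The last expectation is $\Lambda$ or $\Psi$, so (b) holds. Up to $o_P(1)$, the matrix $V_n$ equals $r\hat\Upsilon_\pi$, $\ell\Upsilon$ and $\ell\Omega$ in the three theorems, respectively. To see this, remove the tildes and restore the pilot terms as in Section S2, using (A.3) in the first case. In the second case, $w=T/h$ and $\tilde w=\tilde T/\tilde h$ are bounded, and
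$$\frac{\tilde T^TN\tilde T}{\tilde h}-\frac{T^TNT}{h}=\tilde w^TN(\tilde T-T)+(\tilde T-T)^TNw+(h-\tilde h)\tilde w^TNw$$
is uniformly $o_P(1)$. Proposition 1 gives the three limits. The equivalence in Theorem 5 follows from (S.1) exactly as in Theorem 1.

*The ordering.* By (S.10) with $g=1$, we have $E(T^TMT^D)=\Lambda$. If $R=\Pi_0$, then $\Omega=\Psi$, and
$$G=M^{1/2}\big(h^{-1/2}T\Lambda^{-1}-h^{1/2}T^D\Psi^{-1}\big)$$
satisfies $0\preceq E(G^TG)=\Lambda^{-1}\Upsilon\Lambda^{-1}-\Psi^{-1}$. ∎

**Proof of Theorem 6.** The criterion is again $n^{-2}\sum_ih_i^2/\pi_i$, so the proof of Theorem 2 applies unchanged. ∎
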